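\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Sh}{\mathsf{H}}

\title{Learning low-degree functions via Fourier entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Eskenazis and Ivanisvili on learning functions $f:\{-1,1\}^n\to[-1,1]$ of degree at most $d$. It shows that $(12d)^{6d}\e^{-d-1}\log(\tfrac{n}{\delta})$ random examples are enough for squared $L_2$-error $\e$ and confidence $1-\delta$. In place of the Bohnenblust--Hille inequality we use a bound on Fourier entropy, which follows from the logarithmic Sobolev inequality by repeatedly fixing half of the variables.
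\end{abstract}

\maketitle

\section{Introduction}

Write $[n]=\{1,\ldots,n\}$ and equip $\{-1,1\}^n$ with the uniform probability measure. The Walsh functions $w_S(x)=\prod_{i\in S}x_i$ form an orthonormal basis, so any $f:\{-1,1\}^n\to\R$ can be written as
\begin{equation}\label{eq:walsh}
f=\sum_{S\subseteq[n]}\hat f(S)\,w_S,\qquad\text{where}\quad \hat f(S)=\E[fw_S].
\end{equation}
The degree of $f$ is the degree of this multilinear polynomial. All logarithms below are natural.

\subsection{Learning bounded polynomials on the hypercube}

Suppose that $f:\{-1,1\}^n\to[-1,1]$ is an unknown function of degree at most $d$, and that we observe its values at $N$ independent uniform points. How large must $N$ be to recover $f$ approximately in $L_2$? For fixed degree, accuracy and confidence, the Low-Degree Algorithm of Linial, Mansour and Nisan \cite{LMN93} uses $O(n^d\log n)$ examples. Eskenazis and Ivanisvili \cite{EI22} discovered that $O(\log n)$ are enough, and with Streck \cite{EIS23} they showed that this order is optimal. The purpose of this note is to give a simpler proof of the main theorem of \cite{EI22}, in the following form.

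\begin{theorem}\label{thm:main}
Let $n\in\N$, $d\in[n]$ and $\e,\delta\in(0,1)$, and let $N$ be an integer with
\begin{equation}\label{eq:N}
N\geq\min\left\{\frac{(12d)^{6d}}{\e^{d+1}},\ \frac{4dn^d}{\e}\right\}\log\left(\frac n\delta\right).
\end{equation}
There is an algorithm with the following property. For every $f:\{-1,1\}^n\to[-1,1]$ of degree at most $d$, given $(X_j,f(X_j))_{j=1}^N$ with $X_1,\ldots,X_N$ independent and uniform on $\{-1,1\}^n$, it returns $h:\{-1,1\}^n\to\R$ such that $\PP\{\|h-f\|_{L_2}^2<\e\}\geq1-\delta$.
\end{theorem}

Theorem 1 of \cite{EI22} is this statement with $\exp(Cd^{3/2}\sqrt{\log d})$ in place of $(12d)^{6d}$. For $C=30$ and $d\geq2$ the former is larger, so that theorem is recovered in full.\footnote{For $d=1$ the factor $\exp(Cd^{3/2}\sqrt{\log d})$ has to be read as a universal constant, which is what the proof in \cite{EI22} gives.}

\subsection{The Fourier entropy of Walsh polynomials}

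The difficulty in \cite{EI22} lies in a quoted result, the Bohnenblust--Hille inequality for functions $g$ of degree at most $d$:
\begin{equation}\label{eq:bh}
\Big(\sum_{S\subseteq[n]}|\hat g(S)|^{\frac{2d}{d+1}}\Big)^{\frac{d+1}{2d}}\leq B_d\,\|g\|_{L_\infty}.
\end{equation}
It is used with the bound $B_d\leq\exp(C\sqrt{d\log d})$ of Defant, Masty\l o and P\'erez \cite{DMP19}, whose proof combines Blei's mixed-norm inequality, hypercontractivity and a polarization estimate for multiaffine forms. Adapting a method of Pellegrino and Teixeira \cite{PT26}, Ivanisvili \cite{Iva26} recently proved that $B_d=O(d^{27})$. The exponent has since been lowered to $2.943$ in \cite{STV26} and to $\frac52+o(1)$ in \cite{BNPR26}. The proof in \cite{Iva26} splits the variables at random into two groups. It treats each Fourier level with its own exponent, discards unbalanced splittings, applies a mixed-norm inequality and hypercontractivity, and weights the levels to obtain a contraction. The first eleven levels are handled separately, using \cite{DMP19}.

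We will not need \eqref{eq:bh}. If the learner chooses a hypothesis $h$ which is itself a bounded polynomial, then so is the error $h-f$. It is then enough to know that a bounded polynomial with large $L_2$-norm has \emph{one} large coefficient, and for this an entropy bound suffices. Let $\eta(t)=t\log(1/t)$, with $\eta(0)=0$, and define
\begin{equation}\label{eq:defH}
H(g)\eqdef\sum_{S\subseteq[n]}\eta\big(\hat g(S)^2\big)-\eta\big(\|g\|_{L_2}^2\big).
\end{equation}
Then $H(cg)=c^2H(g)$ for $c\in\R$. When $\|g\|_{L_2}=1$, the quantity $H(g)$ is the Shannon entropy $\Sh(\bS)$ of the \emph{spectral sample} of $g$, the random set $\bS$ with $\PP\{\bS=S\}=\hat g(S)^2$.

\begin{theorem}\label{thm:ent}
If $g:\{-1,1\}^n\to\R$ has degree at most $d\in\N$ and $\|g\|_{L_2}=1$, then
\begin{equation}\label{eq:ent}
H(g)\leq 2d\log\big(e^5d^3\|g\|_{L_\infty}\big).
\end{equation}
Consequently, every $g:\{-1,1\}^n\to\R$ of degree at most $d$ satisfies
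\begin{equation}\label{eq:max}
\|g\|_{L_2}^{d+1}\leq\big(e^5d^3\|g\|_{L_\infty}\big)^d\max_{S\subseteq[n]}|\hat g(S)|.
\end{equation}
\end{theorem}

Up to the numerical constants, both theorems can also be deduced from \cite{EI22} and \cite{STV26}; the contribution here is the proof. Its main step, inequality \eqref{eq:half}, is an entropy counterpart of the random splitting in \cite{PT26,Iva26}. For entropy, the cost of a splitting is linear in the size of the spectral sample and can simply be averaged. Thus all levels are treated at once, and there are no mixed norms, balance conditions or weights.

The other close precedent is the work of Kelman, Kindler, Lifshitz, Minzer and Safra \cite{KKLMS20}. Building on Bourgain and Kalai \cite{BK97}, they used iterated random partitions and hypercontractivity to bound the Fourier entropy of Boolean functions and to find large coefficients.

Section \ref{sec:2} contains the proofs of both theorems. Section \ref{sec:3}, which is not needed for them, gives a learner with polynomial running time and recovers the second theorem of \cite{EI22}.

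\section{Proofs}\label{sec:2}

Let $\partial_ig=\sum_{S\ni i}\hat g(S)w_{S\setminus\{i\}}$ be the partial derivatives of $g$, and put
\[
I_1(g)\eqdef\sum_i\|\partial_ig\|_{L_2}^2,\qquad
I_2(g)\eqdef\sum_{i\neq j}\|\partial_i\partial_jg\|_{L_2}^2,\qquad
\Gamma(g)\eqdef\Big\|\sum_i|\partial_ig|\Big\|_{L_2}.
\]
By Parseval's identity, $I_1(g)=\sum_S|S|\hat g(S)^2$ and $I_2(g)=\sum_iI_1(\partial_ig)=\sum_S|S|(|S|-1)\hat g(S)^2$.

Besides the subadditivity of Shannon entropy and the bound $\eta(t)\leq1-t$ for $t\geq0$, the proof of Theorem \ref{thm:ent} uses two textbook facts. The first is Markov's inequality \cite[Section~5.1]{BE95}: a real polynomial $q$ of degree at most $d$ satisfies $|q'(1)|\leq d^2\max_{[-1,1]}|q|$. The second is the logarithmic Sobolev inequality \cite{Gro75} (see also \cite[Chapter~10]{OD14}): every $u:\{-1,1\}^n\to\R$ satisfies
\begin{equation}\label{eq:lsi}
\eta\big(\E u^2\big)\leq\E\,\eta(u^2)+2I_1(u).
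\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
Fix $\lambda\geq1$. We show by induction on $m\geq0$ that every $g:\{-1,1\}^n\to\R$, of any degree, satisfies
\begin{equation}\label{eq:key}
H(g)\leq2(m+\log\lambda)\,I_1(g)+2^{1-m}I_2(g)+\frac{2^{1+m/2}}{\lambda}\,\|g\|_{L_2}\Gamma(g).
\end{equation}
Both sides are $2$-homogeneous, so at each step we may assume that $\|g\|_{L_2}=1$. Let $\bS$ be the spectral sample of $g$.

\smallskip
\noindent\emph{The case $m=0$.} The set $\bS$ is determined by the $n$ events $\{i\in\bS\}$, whose probabilities are $p_i=\E(\partial_ig)^2$. Subadditivity, the bound $\eta(1-p_i)\leq p_i$ and \eqref{eq:lsi} give
\[
H(g)\leq\sum_i\big(\eta(p_i)+p_i\big)\leq\sum_i\E\big[\eta\big((\partial_ig)^2\big)+(\partial_ig)^2\big]+2I_2(g).
\]
For $t\geq0$ we have
\[
\eta(t^2)=2t^2\log\lambda+\frac{2t}{\lambda}\,\eta(\lambda t)\leq2t^2\log\lambda+\frac{2t}{\lambda}-2t^2.
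\]
Taking $t=|\partial_ig|$ and using $\E\sum_i|\partial_ig|\leq\Gamma(g)$, we obtain \eqref{eq:key} for $m=0$.

\smallskip
\noindent\emph{From $m$ to $m+1$.} For $J\subseteq[n]$ and $y\in\{-1,1\}^n$, let $g_{J,y}(x)=g(x_J,y_{J^c})$ be the function on $\{-1,1\}^n$ obtained by fixing the variables outside $J$. Its Fourier coefficients are supported on sets $A\subseteq J$, where they equal
\[
c_A(y)=\sum_{B\subseteq J^c}\hat g(A\cup B)\,w_B(y).
\]
For fixed $J$ we thus have $\E c_A^2=\PP\{\bS\cap J=A\}$ and $\sum_AI_1(c_A)=\E|\bS\setminus J|$. Applying \eqref{eq:lsi} to each $c_A$, we get
\[
\Sh(\bS\cap J)\leq\E_y\sum_{A\subseteq J}\eta\big(c_A(y)^2\big)+2\,\E|\bS\setminus J|\leq\E_yH(g_{J,y})+2\,\E|\bS\setminus J|.
\]
The last step uses \eqref{eq:defH} and $\E_y\,\eta(\|g_{J,y}\|_{L_2}^2)\leq1-\E_y\|g_{J,y}\|_{L_2}^2=0$. By subadditivity, $H(g)\leq\Sh(\bS\cap J)+\Sh(\bS\cap J^c)$. Now let $J$ be a uniformly random subset of $[n]$. Then $J^c$ is uniform too, and $|\bS\setminus J|$ has mean $I_1(g)/2$, so
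\begin{equation}\label{eq:half}
H(g)\leq2\,\E_{J,y}H(g_{J,y})+2I_1(g).
\end{equation}
Next, $\partial_i(g_{J,y})=\mathbf 1_{\{i\in J\}}(\partial_ig)_{J,y}$, and $\PP\{i,j\in J\}$ equals $\frac12$ if $i=j$ and $\frac14$ otherwise. Hence
\[
\E_{J,y}I_1(g_{J,y})=\tfrac12I_1(g),\qquad
\E_{J,y}I_2(g_{J,y})=\tfrac14I_2(g),\qquad
\E_{J,y}\Gamma(g_{J,y})^2\leq\tfrac12\Gamma(g)^2.
\]
By Cauchy--Schwarz, also $\E_{J,y}\big[\|g_{J,y}\|_{L_2}\Gamma(g_{J,y})\big]\leq2^{-1/2}\Gamma(g)$. Inserting \eqref{eq:key} for the functions $g_{J,y}$ into \eqref{eq:half} therefore gives \eqref{eq:key} with $m+1$ in place of $m$.

\smallskip
\noindent\emph{Conclusion.} Suppose now that $g$ has degree at most $d$ and $\|g\|_{L_2}=1$, and put $M=\|g\|_{L_\infty}\geq1$. We need the known gradient bound (see \cite{FHKL16})
\begin{equation}\label{eq:grad}
\forall\ x\in\{-1,1\}^n,\qquad\sum_i|\partial_ig(x)|\leq2d^2M.
\end{equation}
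To prove it, note that the multilinear extension of $g$ is bounded by $M$ on $[-1,1]^n$. So for $U\subseteq[n]$ the polynomial $q(t)=g(tx_U,x_{U^c})$ is bounded by $M$ on $[-1,1]$, and Markov's inequality gives $|\sum_{i\in U}x_i\partial_ig(x)|=|q'(1)|\leq d^2M$. Apply this to $U=\{i:x_i\partial_ig(x)>0\}$ and to its complement.

Thus $\Gamma(g)\leq2d^2M$, while $I_1(g)\leq d$ and $I_2(g)\leq d^2$. In \eqref{eq:key}, take $\lambda=d^{3/2}M$ and choose $m$ with $d\leq2^m<2d$, so that $m\leq1+\frac32\log d$. This yields
\[
H(g)\leq2d\big(1+\log(d^3M)\big)+2d+4\sqrt2\,d\leq2d\log(e^5d^3M),
\]
which is \eqref{eq:ent}. Since $H(g)\geq-2\log\max_S|\hat g(S)|$, inequality \eqref{eq:max} follows when $\|g\|_{L_2}=1$, and then in general by homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $n\geq2$.\footnote{If $n=1$, output the observed values of $f$ and, if one is missing, guess it uniformly in $[-1,1]$. This fails with probability at most $2^{1-N}(1-\e/2)\leq e^{-N\e/2}\leq\delta$.} Below, $S$ ranges over the subsets of $[n]$ of size at most $d$. Their number $D$ satisfies $D\leq n^d+1\leq\frac32n^d$. As in \cite{LMN93}, set
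\[
\alpha_S\eqdef\frac1N\sum_{j=1}^Nf(X_j)w_S(X_j).
\]
The summands are independent, lie in $[-1,1]$ and have mean $\hat f(S)$. By Hoeffding's lemma, $Z_S=\sqrt N(\alpha_S-\hat f(S))$ satisfies $\E e^{tZ_S}\leq e^{t^2/2}$ for all $t\in\R$. Averaging over a centered Gaussian $t$ of variance $\frac34$, we get
\begin{equation}\label{eq:subg}
\E\exp\big(\tfrac38Z_S^2\big)\leq2.
\end{equation}

Suppose that the minimum in \eqref{eq:N} is the first term. Let $b=\frac12\e^{(d+1)/2}(300d^3)^{-d}$ and
\[
Q\eqdef\big\{u:\{-1,1\}^n\to\R:\ \deg u\leq d\ \text{ and }\ |\hat u(S)-\alpha_S|\leq b\ \text{ whenever }|S|\leq d\big\}.
\]
The algorithm outputs \emph{any $h\in Q$ with $\|h\|_{L_\infty}\leq1$}, found by linear programming, or $h=0$ if there is none. Since $32d\cdot300^{2d}\leq12^{6d}$, we have $N\geq8db^{-2}\log(n/\delta)$. By \eqref{eq:subg} and the union bound,
\begin{equation}\label{eq:union}
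\PP\{f\notin Q\}\leq2De^{-3Nb^2/8}\leq3n^d(\delta/n)^{3d}\leq\delta.
\end{equation}
If $f\in Q$, then $f$ is itself an admissible output, so $h\in Q$. The polynomial $h-f$ is then bounded by $2$ and its coefficients are bounded by $2b$. As $2e^5<300$, inequality \eqref{eq:max} gives
\[
\|h-f\|_{L_2}^{d+1}\leq(2e^5d^3)^d\cdot2b<\e^{(d+1)/2},
\]
as required.

If the minimum is the second term, output the hypothesis $h=\sum_S\alpha_Sw_S$ of \cite{LMN93}. Then $\frac ND\|h-f\|_{L_2}^2$ is the average of the $Z_S^2$, so $\E\exp\big(\frac{3N}{8D}\|h-f\|_{L_2}^2\big)\leq2$ by \eqref{eq:subg} and convexity. Therefore
\[
\PP\big\{\|h-f\|_{L_2}^2\geq\e\big\}\leq2e^{-3N\e/(8D)}\leq2(\delta/n)^d\leq\delta.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:3}

We keep the notation of the last proof, with $n\geq2$.

\medskip
\noindent{\bf 1.} Like the theorem of \cite{EI22}, Theorem \ref{thm:main} is a statement about the number of examples. However, the thresholding algorithm of \cite{EI22} runs in time polynomial in $n^d$ and $N$, whereas our linear program has exponentially many constraints. Polynomial time can be restored by the relaxation method of \cite{MS54}. The reason is that the proof of Theorem \ref{thm:ent} used only two properties of $M$, namely $M\geq1$ and $\Gamma(g)\leq2d^2M$.

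We work in the space of polynomials of degree at most $d$, with the $L_2$-norm. There, projecting onto $Q$ means clipping each coefficient, and $s_u\eqdef\sum_i|\partial_iu|$ satisfies $s_u\leq d\sum_S|\hat u(S)|\leq d\sqrt D\|u\|_{L_2}$ pointwise. Start with $h$ equal to the projection of $0$ onto $Q$, and repeat the following round at most $D$ times.
\begin{itemize}
\item Draw $\lceil D\log(D/\delta)\rceil$ fresh uniform points; no values of $f$ are needed. If $s_h\leq3d^2$ at all of them, stop and output $h$.
\item Otherwise take a point $x$ with $s_h(x)>3d^2$. Project $h$ first onto the half-space
\[
\Big\{u:\ \sum_i\operatorname{sign}(\partial_ih(x))\,\partial_iu(x)\leq2d^2\Big\},
\]
and then onto $Q$.
\end{itemize}

Assume that $f\in Q$. Each half-space contains $f$, by \eqref{eq:grad}, and lies at distance greater than $1/\sqrt D$ from $h$. So $\|h-f\|_{L_2}^2$, which starts at most $1$, drops by more than $1/D$ at every update, and the procedure stops with an output within $D$ rounds.

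Throughout, $\|h\|_{L_2}\leq2$, and hence $\Gamma(h)^2\leq9d^4+4d^2D\,\PP_x\{s_h(x)>3d^2\}$. If $\Gamma(h)>4d^2$, the last probability exceeds $1/D$, so the round accepts $h$ with probability at most $\delta/D$. Altogether, with probability at least $1-2\delta$, both $f$ and the output $h$ lie in $Q$, and
\[
\Gamma(h-f)\leq6d^2,\qquad\|h-f\|_{L_2}\leq1.
\]
If $h\neq f$, the proof of Theorem \ref{thm:ent} applies to $(h-f)/\|h-f\|_{L_2}$ with $M=3/\|h-f\|_{L_2}$, and gives $\|h-f\|_{L_2}^{d+1}\leq(3e^5d^3)^d\cdot2b$. Replacing $300$ by $450$ in the definition of $b$, and $\delta$ by $\delta/2$, we obtain Theorem \ref{thm:main} with $16$ in place of $12$. The number of arithmetic operations is now polynomial in $n^d$ and $N$.

\medskip
\noindent{\bf 2.} Theorem 2 of \cite{EI22} bounds the number of examples by $e^8d^2B_d^{2d}\e^{-d-1}\log(n/\delta)$, where $B_d$ is the best constant in \eqref{eq:bh}. Our argument gives no bound on $B_d$, but this relation also has a quick proof, by the standard analysis of soft thresholding \cite{Don95}. Let $h$ be the projection of $0$ onto $Q$. If $f\in Q$, then $\hat h(S)$ lies between $0$ and $\hat f(S)$, within $2b$ of the latter. Hence
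\[
\|h-f\|_{L_2}^2\leq\sum_S\min\big\{2b,|\hat f(S)|\big\}^2\leq(2b)^{\frac2{d+1}}B_d^{\frac{2d}{d+1}}.
\]
This is less than $\e$ for $b^2=\frac15\e^{d+1}B_d^{-2d}$. By \eqref{eq:union}, it therefore suffices to take $N\geq40\,d\,B_d^{2d}\e^{-d-1}\log(n/\delta)$.

\begin{thebibliography}{99}

\bibitem{BNPR26}
A.~Barbosa, D.~N\'u\~nez-Alarc\'on, D.~Pellegrino and A.~Raposo Jr., \emph{Polynomial Bohnenblust--Hille bounds and Hardy--Littlewood inequalities for finite local systems}, arXiv:2610.15363 (2026).

\bibitem{BE95}
P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Graduate Texts in Mathematics 161, Springer, 1995.

\bibitem{BK97}
J.~Bourgain and G.~Kalai, \emph{Influences of variables and threshold intervals under group symmetries}, Geom. Funct. Anal. 7 (1997), 438--461.

\bibitem{DMP19}
A.~Defant, M.~Masty\l o and A.~P\'erez, \emph{On the Fourier spectrum of functions on Boolean cubes}, Math. Ann. 374 (2019), 653--680.

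\bibitem{Don95}
D.~L.~Donoho, \emph{De-noising by soft-thresholding}, IEEE Trans. Inform. Theory 41 (1995), 613--627.

\bibitem{EI22}
A.~Eskenazis and P.~Ivanisvili, \emph{Learning low-degree functions from a logarithmic number of random queries}, Proc. 54th ACM Symposium on Theory of Computing (2022), 203--207; arXiv:2109.10162.

\bibitem{EIS23}
A.~Eskenazis, P.~Ivanisvili and L.~Streck, \emph{Low-degree learning and the metric entropy of polynomials}, Discrete Anal. 2023:17.

\bibitem{FHKL16}
Y.~Filmus, H.~Hatami, N.~Keller and N.~Lifshitz, \emph{On the sum of the $L_1$ influences of bounded functions}, Israel J. Math. 214 (2016), 167--192.

\bibitem{Gro75}
L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. 97 (1975), 1061--1083.

\bibitem{Iva26}
P.~Ivanisvili, \emph{Polynomial growth of Bohnenblust--Hille constants on the Hamming cube}, arXiv:2609.12427 (2026).

\bibitem{KKLMS20}
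E.~Kelman, G.~Kindler, N.~Lifshitz, D.~Minzer and M.~Safra, \emph{Towards a proof of the Fourier--Entropy Conjecture?}, Geom. Funct. Anal. 30 (2020), 1097--1138.

\bibitem{LMN93}
N.~Linial, Y.~Mansour and N.~Nisan, \emph{Constant depth circuits, Fourier transform, and learnability}, J. ACM 40 (1993), 607--620.

\bibitem{MS54}
T.~S.~Motzkin and I.~J.~Schoenberg, \emph{The relaxation method for linear inequalities}, Canad. J. Math. 6 (1954), 393--404.

\bibitem{OD14}
R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{PT26}
D.~M.~Pellegrino and E.~V.~Teixeira, \emph{Polynomial growth of complex polynomial Bohnenblust--Hille constants}, arXiv:2608.16584 (2026).

\bibitem{STV26}
J.~Slote, C.-K.~Tseng and A.~Volberg, \emph{An $m^{2.943}$ Bohnenblust--Hille bound on the Boolean cube}, arXiv:2609.21144 (2026).

\end{thebibliography}

\end{document}
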